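\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hg}{\widehat{\nabla}\Phi}
\newcommand{\hH}{\widehat{\nabla}^2\Phi}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}

\title{Escaping Saddle Points in Bilevel Optimization\\ with Near-Optimal Cost for Every Oracle}
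\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Implicit differentiation methods for nonconvex-strongly-convex bilevel optimization use four oracles: upper-level gradients, lower-level gradients, Jacobian-vector products and Hessian-vector products. In this paper, we determine, up to logarithmic factors, which combinations of the four counts suffice to find an $\epsilon$-local minimum in high dimension. Specifically, we propose a method that uses $\tO(\kappa^{2}\epsilon^{-7/4})$ upper-level gradients, a single lower-level gradient, $\tO(\kappa^{9/4}\epsilon^{-7/4})$ Jacobian-vector products and $\tO(\kappa^{11/4}\epsilon^{-7/4})$ Hessian-vector products, where $\kappa$ is the condition number. Each count is polynomially smaller than in the perturbed method of Huang et al.\ and in its accelerated version. Moreover, we prove three separate matching lower bounds for randomized algorithms. Each remains valid however large the budget for the other oracles is. Hence the only trade-off among the oracles is that a product can be replaced by a difference of lower-level gradients.
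\end{abstract}

\section{Introduction}

Hyperparameter tuning, meta learning and actor-critic methods all optimize one objective through the solution of another. Such tasks are modeled by the bilevel problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Phi(x):=f(x,y^*(x)),\qquad \text{s.t.}\quad y^*(x)=\argmin_{y\in\R^n} g(x,y).
\end{equation}
We study the case in which $g$ is strongly convex in $y$ and $\Phi$ may be nonconvex. The implicit function theorem then gives the hypergradient
\begin{equation}\label{eq:hypergrad}
\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,(\nabla_y^2g)^{-1}\nabla_yf,
\end{equation}
with the right-hand side evaluated at $(x,y^*(x))$. Approximate implicit differentiation (AID) \cite{GW,JYL} estimates \eqref{eq:hypergrad} with four kinds of calls. Gradients of $g$ locate $y^*(x)$, a gradient of $f$ supplies the right-hand side of a linear system, Hessian-vector products solve that system, and a Jacobian-vector product carries the solution back to $\R^d$.

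A point with a small hypergradient may be a saddle point. Huang, Chen, Ji, Ma and Lai \cite{Huang} therefore considered the following goal.

\begin{definition}[$\epsilon$-local minimum]\label{def:min}
Let $\rho_\phi$ be a Lipschitz constant of $\nabla^2\Phi$. A point $x$ is an $\epsilon$-local minimum of \eqref{eq:problem} if
\[
\|\nabla\Phi(x)\|\le\epsilon,\qquad \lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt{\rho_\phi\epsilon}.
\]
\end{definition}

Their main theorem states that perturbed AID visits such a point within $\tO(\kappa^3\epsilon^{-2})$ iterations. The accelerated method PRAHGD \cite{Yang23} later reduced this to $\tO(\kappa^{11/4}\epsilon^{-7/4})$. Both papers report the four counts separately (Table \ref{tab}). The prices of the calls can indeed be very different, since $f$ and $g$ are usually built from different data and may be held by different parties.

However, in both methods all four counts are multiples of the number of hypergradient estimates. It has remained open how small {\bf each count} can be, and whether one algorithm can make all of them small together. This paper answers both questions.

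\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & $G(f,\epsilon)$ & $G(g,\epsilon)$ & $JV(g,\epsilon)$ & $HV(g,\epsilon)$\\
\midrule
Perturbed AID \cite{Huang} & $\kappa^3\epsilon^{-2}$ & $\kappa^4\epsilon^{-2}$ & $\kappa^3\epsilon^{-2}$ & $\kappa^{7/2}\epsilon^{-2}$\\
PRAHGD \cite{Yang23} & $\kappa^{11/4}\epsilon^{-7/4}$ & $\kappa^{13/4}\epsilon^{-7/4}$ & $\kappa^{11/4}\epsilon^{-7/4}$ & $\kappa^{13/4}\epsilon^{-7/4}$\\
Corollary \ref{cor:counts} & $\kappa^{2}\epsilon^{-7/4}$ & $1$ & $\kappa^{9/4}\epsilon^{-7/4}$ & $\kappa^{11/4}\epsilon^{-7/4}$\\
Remark \ref{rem:oneside} (one-sided) & $\kappa^{2}\epsilon^{-7/4}$ & $\kappa^{9/4}\epsilon^{-7/4}$ & $\kappa^{9/4}\epsilon^{-7/4}$ & $\kappa^{11/4}\epsilon^{-7/4}$\\
\bottomrule
\end{tabular}
\caption{Calls needed for an $\epsilon$-local minimum, up to logarithms. The third row multiplies by $\nabla^2_{xy}g$ and by its transpose. The other rows do not use the transpose.}\label{tab}
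\end{table}

\subsection{Our Contributions}

We work under the smoothness assumptions of \cite{Huang}. Our results are as follows.
\begin{itemize}
\item[(i)] We propose sliding AID, which finds an $\epsilon$-local minimum in $O(\kappa^2\epsilon^{-3/2})$ outer iterations with the counts in Table \ref{tab}. It uses the lower-level part of $\nabla^2\Phi$ as a preconditioner, so that most of its linear solves involve no call to $f$. It evaluates $\nabla_yg$ once and then tracks it by an unbiased quadrature.
\item[(ii)] We prove that every randomized algorithm, even one that only seeks a small hypergradient, needs
\[
G(f,\epsilon)=\Omega(\kappa^2\epsilon^{-7/4}),\qquad G(g,\epsilon)+JV(g,\epsilon)=\Omega(\kappa^{9/4}\epsilon^{-7/4}),
\]
\[
G(g,\epsilon)+HV(g,\epsilon)=\Omega(\kappa^{11/4}\epsilon^{-7/4}).
\]
Together with (i), this characterizes the feasible budgets up to logarithmic factors.
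\item[(iii)] As a by-product, we bound the total number of calls by $\tO(\kappa^{3/2}\epsilon^{-7/4}+n\kappa^2\epsilon^{-3/2})$. When the lower-level dimension $n$ is small, this is below the optimal high-dimensional total.
\end{itemize}

\subsection{Related Work}

\textbf{Escaping Saddle Point.} For single-level problems, perturbed gradient descent needs $\tO(\epsilon^{-2})$ gradients \cite{Jin}, and the methods of \cite{CDHS,ROW} need $\tO(\epsilon^{-7/4})$ gradients and Hessian-vector products. Our outer loop alternates negative curvature steps and regularized Newton steps, as in \cite{ROW}. The exponent $7/4$ was shown to be optimal by Zhou \cite{Zhou}, and for randomized methods by Zhang et al.\ \cite{Zhang26}.

\textbf{Bilevel Optimization.} Rates for reaching stationary points were established in \cite{GW,JYL}. Local minima were studied in \cite{Huang,Yang23}, and with gradients alone in \cite{CMZ}. The second-order methods of \cite{Yang26,Bi} need $\tO(\epsilon^{-3/2})$ outer iterations. For the total number of gradients and products in our setting, Chen, Ji and Zhang \cite{CJZ} record the upper bound $\tO(\kappa^{13/4}\epsilon^{-7/4})$ and prove the deterministic lower bound $\Omega(\kappa^{9/4}\epsilon^{-7/4})$. Their lower bound does not distinguish between the oracles. Our hard instances use their nested chains, the block chains of \cite{Zhou}, the robust chains of \cite{CDHS1}, and a rotation argument in the spirit of the block Krylov reduction of \cite{Chewi}.

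\textbf{Separating Oracles.} Gradient sliding \cite{LO} reduces the number of calls to the smoother summand of a convex objective. We use this principle for two indefinite summands of $\nabla^2\Phi$, although $\Phi$ is not given as a sum. Updating a gradient by Hessian-vector products along a path appears in \cite{Arjevani}, and our quadrature rule is due to Haber \cite{Haber}.

\textbf{Notation.} We write $p=(x,y)$, $\Gamma=\nabla_yg$ and $H=\nabla_y^2g$. As in \cite{Huang}, $G(f,\epsilon)$ and $G(g,\epsilon)$ count evaluations of $\nabla f$ and $\nabla g$, and $HV(g,\epsilon)$ counts products $H(p)v$. The count $JV(g,\epsilon)$ includes both $\nabla^2_{xy}g(p)v$ and $\nabla^2_{yx}g(p)u$. We call the model \emph{one-sided} if only the former is available. Derivatives $D^j$ are measured in operator norm. The symbols $C$ and $O(\cdot)$ involve absolute constants only, and $\tO(\cdot)$ also hides powers of logarithms.

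\section{Escape Saddle Points with Separated Oracles}\label{sec:upper}

In this section, we describe sliding AID. At an arbitrary point $p$, define
\[
v=H^{-1}\nabla_yf,\qquad Pu=\big(u,\,-H^{-1}\nabla^2_{yx}g\,u\big),\qquad \hg(p)=P^\top\nabla f .
\]
Thus $\hg$ is the right-hand side of \eqref{eq:hypergrad}. Our Hessian estimate is $\hH(p)=A(p)+B(p)$, where
\begin{equation}\label{eq:split}
A=P^\top(\nabla^2f)P,\qquad B=-P^\top\big(\nabla^2\la v,\Gamma\ra\big)P,
\end{equation}
and $v$ is held fixed in the differentiation. The matrix $B$ can be much larger than $A$. Once $v$ is known, however, multiplying by $B$ does not involve $f$. The routine \textsc{Slide} of Lemma \ref{lem:slide} exploits this fact.

The algorithm also keeps an estimate $\hG$ of $\Gamma(p)$. The point $p$ changes only through the operation $\textsc{Move}(\xi)$, which draws $U_1,\dots,U_m$ independently and uniformly from $[0,1]$ and sets
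\begin{equation}\label{eq:move}
\hG\leftarrow\hG+\frac1{2m}\sum_{j=1}^m\Big[D\Gamma\Big(p+\frac{j-U_j}{m}\xi\Big)+D\Gamma\Big(p+\frac{j-1+U_j}{m}\xi\Big)\Big]\xi,\qquad p\leftarrow p+\xi .
\end{equation}
This takes $2m$ Jacobian-vector products if $\xi=(s,0)$, and $2m$ Hessian-vector products if $\xi=(0,w)$.

\begin{algorithm}[h]
\caption{Sliding AID}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Iteration number $K$, radius $r$, tolerances $\epsilon,\gamma,\zeta$, quadrature size $m$.
\STATE \textbf{Initialization:} $p=(x_0,y_0)$, $\hG=\nabla_yg(x_0,y_0)$.
\FOR{$k=1,\dots,K$}
\WHILE{$\|\hG\|>\zeta$}
\STATE Set $e=\min\{1,r/\|\hG\|\}\,\hG$ and find $w$ with $\|H(p)w+e\|\le\|e\|/4$
\STATE $\textsc{Move}((0,w))$
\ENDWHILE
\STATE Compute $b$ with $\|b-\hg(p)\|\le\epsilon/400$
\STATE $(s,\mathrm{flag})=\textsc{Slide}(b,A(p),B(p))$
\STATE \textbf{if} $\mathrm{flag}=\mathrm{stop}$ \textbf{then return} $x+s$ \textbf{else} $\textsc{Move}((s,0))$
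\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

We begin with the assumptions.

\begin{assumption}\label{ass}
For some $\kappa=1/\mu\ge1$ and $\Delta\ge1$:
\begin{itemize}
\item[(i)] $g$ is three times differentiable and $\mu$-strongly convex in $y$;
\item[(ii)] $f$, $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz;
\item[(iii)] $\nabla g$, $D\Gamma$ and $D^2\Gamma$ are $1$-Lipschitz;
\item[(iv)] $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|\Gamma(x_0,y_0)\|\le\Delta$.
\end{itemize}
\end{assumption}

\begin{remark}
Items (i)--(iii) are Assumption 2.1 of \cite{Huang} after $f$ and $g$ are divided by a multiple of the largest Lipschitz constant there. This rescales $\kappa$ and $\epsilon$ by factors that \cite{Huang,Yang23} also treat as constants. Item (iv) only names the initial errors.
\end{remark}

The next lemma compares the two summands in \eqref{eq:split}.

\begin{lemma}\label{lem:smooth}
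Under Assumption \ref{ass}, there is an absolute constant $C_0\ge2$ such that:
\begin{itemize}
\item[(a)] $\|A(p)\|\le C_0\kappa^2$ and $\|B(p)\|\le C_0\kappa^{5/2}$ for all $p$;
\item[(b)] $\hg$ is $C_0\kappa^{3/2}$-Lipschitz and $\hH$ is $C_0\kappa^3$-Lipschitz in $p$, and at $p=(x,y^*(x))$ they equal $\nabla\Phi(x)$ and $\nabla^2\Phi(x)$;
\item[(c)] $\nabla^2\Phi$ is $\rho_\phi$-Lipschitz with $\rho_\phi=2C_0\kappa^4$.
\end{itemize}
\end{lemma}

We use this $\rho_\phi$ in Definition \ref{def:min}. Since \cite{Huang,Yang23} use a constant of order $\kappa^5$, our curvature guarantee implies theirs after a constant-factor change of $\epsilon$. For a sufficiently large $C$, set $\iota=C\log\frac{2d\kappa\Delta}{\epsilon\delta}$ and
\begin{equation}\label{eq:par}
\begin{gathered}
\gamma=\sqrt{\rho_\phi\epsilon},\qquad r=\frac14\sqrt{\frac{\epsilon}{\rho_\phi}},\qquad \zeta=\frac{\epsilon}{800C_0\kappa^{5/2}},\\
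m=\big\lceil\iota(\kappa/\epsilon)^{1/4}\big\rceil,\qquad K=\Big\lceil\frac{20\Delta}{\gamma r^2}\Big\rceil+1 .
\end{gathered}
\end{equation}

\begin{theorem}[\textbf{Convergence of Sliding AID}]\label{thm:upper}
Suppose Assumption \ref{ass} holds, $\delta\in(0,1)$ and $0<\epsilon\le\Delta^{-4/3}$. With the parameters \eqref{eq:par} and with probability at least $1-\delta$, Algorithm \ref{alg} returns an $\epsilon$-local minimum within $K=O(\Delta\kappa^2\epsilon^{-3/2})$ iterations.
\end{theorem}

\begin{corollary}\label{cor:counts}
In the setting of Theorem \ref{thm:upper}, the gradient counts are
\[
G(f,\epsilon)=\tO(\Delta\kappa^2\epsilon^{-7/4}),\qquad G(g,\epsilon)=1,
\]
and the product counts are
\[
JV(g,\epsilon)=\tO(\Delta\kappa^{9/4}\epsilon^{-7/4}),\qquad HV(g,\epsilon)=\tO(\Delta\kappa^{11/4}\epsilon^{-7/4}).
\]
Any of the products may be replaced by two evaluations of $\nabla g$.
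\end{corollary}

\begin{remark}\label{rem:oneside}
The work usually done by gradients of $g$ is done here by products. The content of $G(g,\epsilon)=1$ is that this does not raise the order of either product count. In the one-sided model, we replace each $\nabla^2_{yx}g\,u$ by a difference of gradients and obtain the last row of Table \ref{tab}. Neither version evaluates function values or third derivatives.
\end{remark}

A different splitting of $\hH$ is useful when $n$ is small.

\begin{proposition}\label{prop:n}
In the setting of Theorem \ref{thm:upper}, a variant of Algorithm \ref{alg} has the same guarantee and makes $\tO(\Delta\kappa^{3/2}\epsilon^{-7/4}+\Delta n\kappa^2\epsilon^{-3/2})$ calls in total.
\end{proposition}

\subsection{Proof sketch}

The analysis rests on two lemmas, and complete proofs are in Appendix \ref{app:upper}. The first shows that the cost in products with $A$ depends on $\|B\|$ only through logarithms.

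\begin{lemma}[Sliding Step]\label{lem:slide}
Let $A,B$ be symmetric $d\times d$ matrices with $\|A\|\le L_A$ and $\|B\|\le L_B$, where $0<\gamma\le L_A\le L_B$. Let $\cH=A+B$, $b\in\R^d$ and $r>0$. There is a routine \textsc{Slide} that uses $\tO(\sqrt{L_A/\gamma})$ products with $A$ and $\tO(\sqrt{L_B/\gamma})$ products with $B$, and returns a flag and a vector $s$ with $\|s\|\le r$. With probability at least $1-\delta'$, one of the following holds:
\begin{itemize}
\item[(D)] the flag is ``continue'' and $\la b,s\ra+\frac12s^\top\cH s\le-\gamma r^2/8$;
\item[(S)] the flag is ``stop'', $\cH\succeq-\frac\gamma2I$ and $\|b+\cH s\|\le2\gamma r$.
\end{itemize}
A product with $u$ may have an error of $\varepsilon\gamma\|u\|$, where $1/\varepsilon$ is a fixed polynomial in $d$, $1/\delta'$, $L_B/\gamma$ and $\|b\|/(\gamma r)$.
\end{lemma}

The second lemma shows that the tracked gradient never has to be refreshed. The errors in \eqref{eq:move} are of third order and have mean zero, so they accumulate like $\sqrt K$.

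\begin{lemma}[Tracking]\label{lem:track}
In the setting of Theorem \ref{thm:upper}, Algorithm \ref{alg} calls \textsc{Move} $O(K\iota)$ times. With probability at least $1-\delta/2$, we have $\|\hG-\Gamma(p)\|\le\zeta/2$ throughout the run.
\end{lemma}

By Lemmas \ref{lem:smooth} and \ref{lem:track}, the quadratic model is accurate in every iteration. Case (D) then decreases $\Phi$ by $\gamma r^2/20$, and case (S) gives an $\epsilon$-local minimum. The counts follow because $\sqrt{L_A/\gamma}=O(\epsilon^{-1/4})$ and $\sqrt{L_B/\gamma}=O(\kappa^{1/4}\epsilon^{-1/4})$.

\section{Lower Bounds for Each Oracle}\label{sec:lower}

In this section, we show that Corollary \ref{cor:counts} cannot be improved by shifting work between the oracles. An algorithm has \emph{budget} $(n_f,n_g,n_J,n_H)$ if it always uses at most these numbers of gradients of $f$, gradients of $g$, Jacobian-vector products and Hessian-vector products. It may be randomized and may query arbitrary points and vectors. Every call may also return the values of $f$ and $g$ at the queried point.

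\begin{theorem}[\textbf{Separate Lower Bounds}]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1/c$ and $0<\epsilon\le c$, and fix a budget with total $Q$. There are dimensions $d,n$, bounded by a polynomial in $\kappa$, $1/\epsilon$ and $Q$, for which the following holds. If an algorithm with this budget outputs $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ with probability at least $1/2$ on every problem of these dimensions that satisfies Assumption \ref{ass} with $\Delta=1$, then
\begin{equation}\label{eq:region}
n_f\ge c\,\kappa^2\epsilon^{-7/4},\qquad n_g+n_J\ge c\,\kappa^{9/4}\epsilon^{-7/4},\qquad n_g+n_H\ge c\,\kappa^{11/4}\epsilon^{-7/4}.
\end{equation}
In the one-sided model we also have $n_g\ge c\,\kappa^{9/4}\epsilon^{-7/4}$.
\end{theorem}

\begin{corollary}\label{cor:region}
Let $\Delta=1$ and $n_g\ge1$. Conditions \eqref{eq:region} are necessary for finding an $\epsilon$-local minimum in the setting of Theorem \ref{thm:lower}. With $c$ replaced by a fixed power of $\iota$, they are sufficient in every dimension.
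\end{corollary}

\begin{remark}
The hard function has $\Theta(\kappa^2\epsilon^{-3/2})$ stages, each protected by a path that only one kind of call can traverse. To fit this many stages, we generate the nonconvexity inside the lower level. The obstacle is that $g$ must have one more Lipschitz derivative than $\Phi$. We overcome it by arranging the stages in a binary tree. The hard function then splits into layers whose sizes match their length scales, and each layer gets its own lower-level variable.
\end{remark}

\section{Conclusion}

We have characterized, up to logarithmic factors, the budgets with which a local minimum of a high-dimensional nonconvex-strongly-convex bilevel problem can be found. A single algorithm attains all the bounds. Our results concern $\kappa$ and $\epsilon$, with the other smoothness constants fixed. We have not determined the exact logarithmic factors, or whether Proposition \ref{prop:n} is tight.

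\appendix

\section{Preliminaries}

We use the following inequality of Pinelis \cite[Theorem 3.5]{Pinelis}. If $(M_j)$ is a martingale in a Hilbert space with $M_0=0$ and $\|M_j-M_{j-1}\|\le c_j$ for constants $c_j$, then
\begin{equation}\label{eq:pinelis}
\Pr\big(\max\nolimits_j\|M_j\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2\sum_jc_j^2}\Big).
\end{equation}
The next two lemmas are standard. We include proofs because our products are inexact.

\begin{lemma}\label{lem:poly}
(a) For $\chi\ge2$ and $\varepsilon\le1/2$, each of $t^{-1}$ and $t^{-1/2}$ is within $\varepsilon$ on $[1,\chi]$ of a polynomial of degree $O(\sqrt\chi\log(\chi/\varepsilon))$.

(b) Let the spectrum of a symmetric matrix $M$ lie in a given interval of length $\ell$, and let $\pi$ be a polynomial of degree $k$ with $|\pi|\le Z$ on that interval. Given products $Mu$ with error at most $\varepsilon\ell\|u\|$, where $\varepsilon\le1/(Ck^2)$, one can compute $\pi(M)u$ with $k$ products and error $O(k^3Z\varepsilon\|u\|)$.
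\end{lemma}

\begin{proof}
(a) A function that is analytic and bounded by $Z$ in the Bernstein ellipse with parameter $\varrho$ is within $2Z\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on the focal interval \cite[Theorem 8.2]{Tref}. Use the ellipse with foci $1,\chi$ that passes through $1/2$. It has $Z\le2$ and $\varrho\ge1+\chi^{-1/2}$.

(b) Map the interval to $[-1,1]$ and expand $\pi$ in Chebyshev polynomials $T_j$. The coefficients are at most $2Z$ in absolute value. In the three-term recurrence, each error is propagated by a Chebyshev polynomial of the second kind, which is at most $k+1$ on $[-1,1]$. By induction, each computed vector has norm at most $2\|u\|$ and error $O(k^2\varepsilon\|u\|)$.
\end{proof}

All linear systems in Algorithm \ref{alg} are solved by Lemma \ref{lem:poly}. In particular, a system with matrix $H(p)$ is solved to relative accuracy $e^{-O(\iota)}$ with $O(\sqrt\kappa\,\iota)$ Hessian-vector products.

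\begin{lemma}\label{lem:eig}
Let $M$ be a symmetric $d\times d$ matrix with $\|M\|\le L$, and let $0<\tau\le L$. There is a routine that uses $\tO(\sqrt{L/\tau})$ products and returns either nothing or a unit vector $u$ with $u^\top Mu\le-\tau/16$. If $\lambda_{\min}(M)<-\tau$, it returns a vector with probability at least $1-\delta'$. A relative accuracy that is inverse polynomial in $d$, $1/\delta'$ and $L/\tau$ suffices for the products.
\end{lemma}

\begin{proof}
Draw $z$ uniformly from the unit sphere. For each $\lambda\in\{L,L/2,\dots\}$ with $\lambda>\tau$, compute $u=T_k\big(I-(M+\frac\lambda4I)/L\big)z$, where $k$ is the least integer with
\[
T_k\Big(1+\frac{\lambda}{4L}\Big)\frac{\delta'}{\sqrt d}\ge8\sqrt{L/\lambda}.
\]
Thus $k=\tO(\sqrt{L/\lambda})$. Evaluate the Rayleigh quotient of $u$ to accuracy $\tau/16$, and return $u/\|u\|$ if the result is at most $-\lambda/8$. Any returned vector has the stated property.

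If $\lambda_{\min}(M)<-\tau$, then $\lambda_{\min}(M)\in[-\lambda,-\lambda/2)$ for one of these $\lambda$. With probability at least $1-\delta'$, the component of $z$ along a bottom eigenvector is at least $\delta'/\sqrt d$ in size. In exact arithmetic we then have $\|u\|^2\ge64L/\lambda$. The part of $u$ on eigenvalues at least $-\lambda/4$ has norm at most $1$, so $u^\top(M+\frac\lambda4I)u\le\frac54L$. The Rayleigh quotient is therefore below $-0.23\lambda$. On $[-\lambda,L]$, the polynomial applied to $M$ is bounded by a polynomial in $d$, $1/\delta'$ and $L/\tau$. By Lemma \ref{lem:poly}(b), the computed vector has quotient at most $-\lambda/5$, and it is accepted.
\end{proof}

\section{Proofs of Results in Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:smooth}}

\begin{proof}
We start with a matrix form of Glaeser's inequality \cite{Glaeser}. For a unit vector $\xi$, write $H_\xi=DH(p)[\xi]$. Since $DH$ is $1$-Lipschitz and $H\succeq\mu I$ everywhere,
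\[
0\preceq H(p\pm\sqrt\mu\,\xi)\preceq H\pm\sqrt\mu\,H_\xi+\tfrac\mu2I\preceq\tfrac32H\pm\sqrt\mu\,H_\xi .
\]
Hence $\|H^{-1/2}H_\xi H^{-1/2}\|\le\frac32\sqrt\kappa$, and $D(H^{-1})[\xi]=-H^{-1}H_\xi H^{-1}$ has norm $O(\kappa^{3/2})$. Along any line with unit direction $\xi'$, this matrix is locally Lipschitz, and its derivative is almost everywhere
\[
H^{-1}H_{\xi'}H^{-1}H_\xi H^{-1}+H^{-1}H_\xi H^{-1}H_{\xi'}H^{-1}-H^{-1}H_{\xi\xi'}H^{-1},\qquad\|H_{\xi\xi'}\|\le1 .
\]
Each term has norm $O(\kappa^2)$. So $H^{-1}$ has size $O(\kappa)$, and its derivative has size $O(\kappa^{3/2})$ and Lipschitz constant $O(\kappa^2)$. For $\nabla f$ and $\nabla^2_{yx}g$ these three quantities are at most $1$. By the product rule, $P$ and $\hg=P^\top\nabla f$ obey the same three bounds as $H^{-1}$.

Fix $p_0$ and let $\Lambda=f-\la v(p_0),\Gamma\ra$. Since $(D\Gamma)P=0$, we have $\hg=P^\top\nabla\Lambda$ everywhere. The derivative of $P^\top$ acts only on the $y$-component of $\nabla\Lambda$, which vanishes at $p_0$. Therefore $D\hg=P^\top\nabla^2\Lambda$ at $p_0$, and
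\[
\hH=(D\hg)P .
\]
This product has norm $O(\kappa^{5/2})$ and Lipschitz constant $O(\kappa^2\cdot\kappa+\kappa^{3/2}\cdot\kappa^{3/2})$. Also $\|A\|\le\|P\|^2\le2\kappa^2$, which gives (a). The map $x\mapsto(x,y^*(x))$ has derivative $P$, so \eqref{eq:hypergrad} and the chain rule give (b) and (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:slide}}

\begin{proof}
Whenever we find a unit vector $u$ with $u^\top\cH u\le-\gamma/4$, we return $s=\pm ru$ with $\la b,s\ra\le0$ and the flag ``continue''. This satisfies (D). Both uses of Lemma \ref{lem:eig} below have failure probability $\delta'/2$, and we assume that neither fails.

\textbf{Step 1: the preconditioner.} Apply Lemma \ref{lem:eig} to $B+\frac32L_AI$ with $\tau=L_A/2$. A returned vector has $u^\top\cH u\le-L_A/2$, and we are done. Otherwise $W:=B+3L_AI\succeq L_AI$. By Lemma \ref{lem:poly}(a), there is a polynomial $S$ in $B$, of degree $\tO(\sqrt{L_B/L_A})$, with
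\[
\tfrac12W^{-1}\preceq S^2\preceq W^{-1}.
\]
For $0\le t\le\gamma$ we have
\begin{equation}\label{eq:sandwich}
W-4L_AI\preceq\cH+tI\preceq W .
\end{equation}
Thus $M_t:=S(\cH+tI)S$ has norm at most $4$. A product with $M_t$ takes one product with $A$ and $\tO(\sqrt{L_B/L_A})$ products with $B$.

\textbf{Step 2: negative curvature.} Suppose that $\cH$ has a unit eigenvector $u$ with eigenvalue below $-\gamma/2$. By \eqref{eq:sandwich}, $\|S^{-1}u\|^2\le2u^\top Wu\le8L_A$. Testing $M_{\gamma/4}$ on $S^{-1}u$ gives $\lambda_{\min}(M_{\gamma/4})<-\gamma/(32L_A)$. We therefore apply Lemma \ref{lem:eig} to $M_{\gamma/4}$ with $\tau=\gamma/(32L_A)$. If it returns $u'$, then $Su'$ has Rayleigh quotient below $-\gamma/4$ for $\cH$, and we are done. Otherwise $\cH\succeq-\frac\gamma2I$.

\textbf{Step 3: the Newton step.} Now $\cH+\gamma I\succeq\frac\gamma2I$, so \eqref{eq:sandwich} gives $W\preceq(9L_A/\gamma)(\cH+\gamma I)$. Hence $M_\gamma\succeq\frac{\gamma}{18L_A}I$. By Lemma \ref{lem:poly}, $\tO(\sqrt{L_A/\gamma})$ products with $M_\gamma$ yield an approximation $\tilde s$ of $-SM_\gamma^{-1}Sb$ with
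\[
\|(\cH+\gamma I)\tilde s+b\|\le\gamma r/4 .
\]
If $\|\tilde s\|\le r$, return $\tilde s$ and ``stop''. Then (S) holds. Otherwise return $s=\lambda\tilde s$ and ``continue'', where $\lambda=r/\|\tilde s\|<1$. Then (D) holds because
\[
\la b,s\ra+\tfrac12s^\top\cH s\le\Big(\frac12-\frac1\lambda\Big)s^\top(\cH+\gamma I)s-\frac{\gamma r^2}2+\frac{\gamma r^2}4\le-\frac{\gamma r^2}{4}.
\]

The counts follow by multiplying the degrees. As for inexact products, polynomial evaluations are nested to depth two, and by Lemma \ref{lem:poly}(b) each level multiplies errors by a polynomial factor. The margin $\tau/16$ in Lemma \ref{lem:eig} absorbs the error in forming $Su'$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:track}}

\begin{proof}
By \eqref{eq:par}, $\zeta\le r\le\sqrt\epsilon/(8\kappa^2)$. In line 5 we have $\|w\|\le\frac54\kappa\|e\|$ and $\|e\|\le r$. Since $D\Gamma$ is $1$-Lipschitz, the increment in \eqref{eq:move} differs from $H(p)w$ by at most $\|w\|^2\le\frac{25}{16}\kappa^2r\|e\|\le\|e\|/5$. So each pass through the while loop decreases $\|\hG\|$ by at least $\|e\|/2=\frac12\min\{r,\|\hG\|\}$.

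The first while loop thus ends after $O(\Delta/r+\iota)=O(K+\iota)$ passes. Every later one starts from $\|\hG\|\le\zeta+r$ and ends after $O(\iota)$ passes. These bounds hold for all outcomes of the random choices, which proves the first claim. Moreover, every move has $\|\xi\|\le2\kappa r$.

For one move, let $\varphi(t)=D\Gamma(p+t\xi)\xi$. Then $\Gamma(p+\xi)-\Gamma(p)=\int_0^1\varphi$, and $\varphi'$ is $\|\xi\|^3$-Lipschitz. The $j$th summand of \eqref{eq:move} contributes the error
\[
\frac1{2m}\Big[\varphi\Big(\frac{j-U_j}m\Big)+\varphi\Big(\frac{j-1+U_j}m\Big)\Big]-\int_{(j-1)/m}^{j/m}\varphi(t)\,dt .
\]
It has conditional mean zero, and it vanishes for affine $\varphi$. Subtracting the tangent of $\varphi$ at the midpoint shows that its norm is at most $\|\xi\|^3/m^3$. Hence $\hG-\Gamma(p)$ is the value of a martingale with $O(K\iota m)$ increments, which we pad with zeros to a fixed length. The squared bounds on the increments sum to
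\[
O\big(K\iota(\kappa r)^6m^{-5}\big)=O\big(\iota^{-4}\Delta\kappa^{-21/4}\epsilon^{11/4}\big)=O(\iota^{-4}\zeta^2),
\]
where we used $\Delta\epsilon^{3/4}\le1$. Now apply \eqref{eq:pinelis} with $t=\zeta/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:counts}}

\begin{proof}
Run \textsc{Slide} with $L_A=C_0\kappa^2\ge\gamma$, $L_B=C_0\kappa^{5/2}$ and $\delta'=\delta/(2K)$. With probability at least $1-\delta$, all its calls succeed and the event of Lemma \ref{lem:track} holds. At line 8 we then have $\|\Gamma(p)\|\le2\zeta$, so $\|y-y^*(x)\|\le2\kappa\zeta$. Note that $\gamma r=\epsilon/4$ and $\rho_\phi r=\gamma/4$. Lemma \ref{lem:smooth}(b) gives
\[
\|b-\nabla\Phi(x)\|\le\frac{\epsilon}{200}=\frac{\gamma r}{50},\qquad\|\hH(p)-\nabla^2\Phi(x)\|\le\frac{\kappa^{3/2}\epsilon}{400}\le\frac{\gamma}{100}.
\]
\begin{itemize}
\item \textbf{Case (D).} By Lemma \ref{lem:smooth}(c),
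\[
\Phi(x+s)-\Phi(x)\le\gamma r^2\Big(-\frac18+\frac1{50}+\frac1{200}+\frac1{24}\Big)\le-\frac{\gamma r^2}{20}.
\]
This case therefore occurs fewer than $K$ times.
\item \textbf{Case (S).} We have
\begin{align*}
\|\nabla\Phi(x+s)\|&\le\gamma r\Big(2+\frac1{50}+\frac1{100}+\frac18\Big)<\epsilon,\\
\lambda_{\min}(\nabla^2\Phi(x+s))&\ge-\gamma\Big(\frac12+\frac1{100}+\frac14\Big)>-\gamma .
\end{align*}
\end{itemize}
This proves the theorem.

We now count the calls. Applying $P$ or $P^\top$ takes one Jacobian-vector product and one linear solve with $H$. The product $\nabla^2f\,\xi$ is approximated by $(\nabla f(p+h\xi)-\nabla f(p))/h$ with error at most $h\|\xi\|^2$. The same holds for $\nabla^2\la v,\Gamma\ra\xi$, using the gradient $\nabla\la v,\Gamma\ra=(\nabla^2_{xy}g\,v,Hv)$, where $v$ is computed once per iteration. Choose $h$ and the accuracy of all linear solves to be $e^{-C\iota}$. Then a product with $A$ or $B$, to the accuracy required by Lemma \ref{lem:slide}, takes $O(1)$ Jacobian-vector and $\tO(\sqrt\kappa)$ Hessian-vector products. A product with $A$ also takes at most two gradients of $f$, and a product with $B$ takes none.

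One iteration makes $\tO(\epsilon^{-1/4})$ products with $A$ and $\tO(\kappa^{1/4}\epsilon^{-1/4})$ products with $B$. Lines 4--8 and 10 add, over the whole run, $O(K)$ gradients of $f$, $O(Km)$ Jacobian-vector products and $\tO(K(m+\sqrt\kappa))$ Hessian-vector products. The gradient of $g$ is evaluated only in line 2. This gives the four counts.

Finally, since $D\Gamma$ is Lipschitz, a difference of two values of $\nabla g$ approximates any Jacobian- or Hessian-vector product to any prescribed accuracy. Sufficiently small errors are absorbed by Lemma \ref{lem:poly}(b), by the slack in the decrease of $\|\hG\|$, and by the gap between $\zeta/2$ in Lemma \ref{lem:track} and the bound $\zeta$ used above.
\end{proof}

\subsection{Proof of Proposition \ref{prop:n}}

\begin{proof}
Replace \eqref{eq:move} by an exact evaluation of $\Gamma$, and solve the system in line 5 by forming $H$ with $n$ products. By the count of moves in Lemma \ref{lem:track}, this takes $\tO(Kn)$ calls.

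With $\Lambda=f-\la v,\Gamma\ra$, split $\hH=P^\top(\nabla^2\Lambda)P$ as $A'+B'$, where $A'=\nabla_x^2\Lambda$. Then $\|A'\|\le1+\|v\|\le2\kappa$, and a product with $A'$ takes $O(1)$ calls. The matrix $B'$ is determined by $P$, $\nabla^2_{xy}\Lambda$ and $\nabla^2_y\Lambda$. We obtain these with $O(n)$ calls, by taking products and differences along the coordinate directions of $y$. After that, products with $B'$ need no calls. Lemma \ref{lem:slide} with $L_A=\max\{2\kappa,\gamma\}$ uses $\tO(1+\kappa^{-1/2}\epsilon^{-1/4})$ products with $A'$. The correctness proof is unchanged, and multiplying by $K$ gives the bound.
\end{proof}

\section{Proofs of Results in Section \ref{sec:lower}}

Auxiliary symbols in this appendix are independent of those above. Matrix variables carry the Frobenius norm.

\subsection{A chain with layers}

Let $T=2^J$ and $q=9/5$. For $1\le i\le T$, put $s_i=q^{l+1}$, where $2^l$ is the largest power of two that divides $i$. Fix two nondecreasing $C^\infty$ functions:
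\begin{itemize}
\item $\alpha:\R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
\item $\theta:\R\to[0,30]$, with $\theta'(t)\ge3$ for $1\le|t|\le5$, and $\theta'(t)=0$ for $|t|\le1/2$ and for $|t|\ge6$.
\end{itemize}
Let $c_0=60$ and $c_l=2c_{l-1}+60q^l$, so that $c_l\le600\cdot2^l$.

A dyadic interval of level $l$ is a set $I=(i-2^l,i]\subseteq(0,T]$ with $2^l\mid i$. We define functions $h_I$ of $(a,t)\in\R^T\times\R^T$ recursively. At level $0$, let $h_I=-\theta(a_i+3)-\theta(t_i)$. At level $l\ge1$, let $I^-$ and $I^+$ be the left and right halves of $I$, and let $j$ be its midpoint, so that $s_j=q^l$. Set
\begin{equation}\label{eq:tree}
h_I=\big(1-\alpha(t_j/q^l)\big)h_{I^-}+\alpha(t_j/q^l)\big(h_{I^+}-c_{l-1}\big)-q^l\theta(t_j/q^l)-q^l\theta(t_i/q^l).
\end{equation}
Finally, let $h=h_{(0,T]}$.

\begin{lemma}\label{lem:tree}
\begin{itemize}
\item[(a)] $-600T\le h\le0$, $|\la(a,t),\nabla h\ra|\le CT$ and $\|\nabla_ah\|\le C$.
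\item[(b)] $h=\sum_{l=0}^Jh_l$, where $\|D^kh_l\|\le C2^lq^{-lk}$ for $0\le k\le4$.
\item[(c)] If $|t_{i'}|<1/2$ for all $i'\ge i$, then near $(a,t)$ each $h_l$ depends only on $a_1,\dots,a_i$ and $t_1,\dots,t_{i-1}$.
\item[(d)] Let $\sigma\in[1/2,1]$, $\|a-t\|_\infty\le1$ and $t_T\le1$. Then $\partial_{a_i}h+\partial_{t_i}h+\sigma t_i/s_i\le-1/2$ for some $i$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction, $-c_l\le h_I\le0$ at level $l$. Hence $h_{I^+}-c_{l-1}\le h_{I^-}$, and every partial derivative $\partial$ satisfies
\begin{equation}\label{eq:mono}
\partial h_I\le(1-\alpha)\,\partial h_{I^-}+\alpha\,\partial h_{I^+}-q^l\partial\big[\theta(t_j/q^l)+\theta(t_i/q^l)\big].
\end{equation}
In particular, all partial derivatives of all $h_I$ are nonpositive. Since $\alpha'$ and $\theta'$ have compact support, the supremum of $|\la(a,t),\nabla h_I\ra|$ grows by at most $C2^l$ from level $l-1$ to level $l$. This gives the first two claims of (a).

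(b) Let $w_{(0,T]}=1$, $w_{I^-}=(1-\alpha(t_j/q^l))w_I$ and $w_{I^+}=\alpha(t_j/q^l)w_I$. Put $e_I=h_I$ at level $0$, and otherwise
\[
e_I=-c_{l-1}\alpha(t_j/q^l)-q^l\theta(t_j/q^l)-q^l\theta(t_i/q^l).
\]
Define $h_l=\sum w_Ie_I$, the sum running over the intervals of level $l$. Then $h=\sum_lh_l$ and $\|D^ke_I\|\le C2^lq^{-lk}$. Let $W_{l,k}=\sum\|D^kw_I\|$, summed over the same intervals. We have $W_{l,0}=1$, $W_{J,k}=0$ for $k\ge1$, and by the Leibniz rule
\[
W_{l-1,k}\le W_{l,k}+C\sum_{k'=1}^kq^{-lk'}W_{l,k-k'} .
\]
Induction on $k$ and a geometric sum give $W_{l,k}\le Cq^{-lk}$, and (b) follows. Only $h_0$ depends on $a$, which gives the last claim of (a).

(c) Every factor that involves some $t_{i'}$ with $i'\ge i$ is locally constant. For $i'>i$, the weight of $(i'-1,i']$ contains the factor $\alpha(t_{i'-1}/s_{i'-1})$, which vanishes locally.

(d) Call $I$ active if $w_I=1$. By \eqref{eq:mono}, $\partial h\le\partial h_I$ for active $I$. Start at $(0,T]$, and let $j$ be the midpoint of the current active interval. If $t_j\in[s_j,2s_j]$, then $\partial_{t_j}h\le-3$ and $\sigma t_j/s_j\le2$, so the index $j$ works. Otherwise pass to the left half if $t_j<s_j$, and to the right half if $t_j>2s_j$. That half is active.

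Suppose that we reach $(i-1,i]$. Then $t_i<s_i$, because either $i=T$ or we turned left at the midpoint $i$. There are three cases.
\begin{itemize}
\item If $t_i<-s_i$, then $\sigma t_i/s_i\le-1/2$.
\item If $1\le|t_i|\le s_i$, then $1\le|t_i|/q^l\le5$ for some $l$ with $2^l\mid i$. The interval $(i-2^l,i]$ is active, so $\partial_{t_i}h\le-3$.
\item If $|t_i|<1$, then $a_i+3\in[1,5]$, so $\partial_{a_i}h\le-3$.
\end{itemize}
In each case the index $i$ works.
\end{proof}

\subsection{Inserting paths}

Let $X$ be a matrix with rows $X_{ij}\in\R^M$, for $1\le i\le T$ and $1\le j\le3N$. Let $e_1$ be the first coordinate vector of $\R^M$, and define
\begin{gather*}
a_i(X)=\frac1{\sqrt N}\sum_{j\le N}\la X_{ij},e_1\ra,\qquad t_i(X)=\frac1{\sqrt N}\sum_{j>2N}\la X_{ij},e_1\ra,\\
(\sC X)_i=\frac1{\sqrt{Ns_i}}\sum_{j>2N}X_{ij},\qquad(\sD X)_{ij}=X_{ij}-X_{i,j+1}\quad(j<3N).
\end{gather*}
Fix a $C^\infty$ function $\phi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $\eta_E(Y)=E\sqrt{E^2+\|Y\|^2}$, and set
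\[
\tilde h_l(X)=\phi\big(\|X\|^2/R^2\big)\,h_l(a(X),t(X)),\qquad F(X)=\sum_{l=0}^J\tilde h_l(X)+\eta_E(\sC X)+\eta_{E'}(\lambda\sD X).
\]
For $R\ge T$, the bounds of Lemma \ref{lem:tree}(b) also hold for $\tilde h_l$. Moreover, $F(0)-\inf F\le600T$.

\begin{lemma}\label{lem:F}
There is an absolute constant $C_1$ such that, if $E\ge C_1\sqrt T$, $E'\ge1$, $\lambda\ge C_1N$ and $R=C_1T$, then $\|\nabla F(X)\|\le1/4$ implies $\|X\|<R$ and $t_T(X)>1$.
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $C_1\ge3$. Put $z=\|\sC X\|$, $w=\lambda\|\sD X\|$ and $\sigma=E/\sqrt{E^2+z^2}$. Obtain $\bar X$ by replacing every row $X_{ij}$ with the average of $X_{i,2N+1},\dots,X_{i,3N}$, and let $X^\circ=X-\bar X$. The bound $s_i\le2T$ and the Cauchy--Schwarz inequality along each path give
\[
\|\bar X\|\le3\sqrt T\,z,\qquad\|X^\circ\|\le3N\|\sD X\|\le3w/C_1 .
\]
The derivative of $\eta_{E'}(\lambda\sD X)$ in either of the directions $X$ and $X^\circ$ equals $E'w^2/\sqrt{E'^2+w^2}$, which is at least $w-1$.

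First use the direction $X$. Since $\la X,\nabla F\ra\le\|X\|/4$, Lemma \ref{lem:tree}(a) gives
\[
\sigma z^2+w-1\le CT+\tfrac14\big(3\sqrt T\,z+w\big).
\]
Because $\sigma z\ge\min\{z,E\}/\sqrt2$, for large $C_1$ this forces $z\le C\sqrt T\le E$, and then $w\le CT$. Hence $\sigma\ge1/2$ and $\|X\|\le CT<R$, so the cutoff equals $1$ near $X$.

Next use the direction $X^\circ$, for which $\sC X^\circ=0$ and $t(X^\circ)=0$. It gives $w-1\le(\|\nabla_ah\|+\frac14)\|X^\circ\|\le w/2$ for large $C_1$. So $w\le2$, and $\|a(X)-t(X)\|=\|a(X^\circ)\|\le6/C_1\le1$.

Finally, suppose that $t_T\le1$, and take $i$ from Lemma \ref{lem:tree}(d). Let $Y$ have rows $Y_{ij}=e_1/\sqrt N$ for this $i$ and all $j$, and zero rows otherwise. Then $\|Y\|=\sqrt3$, $\sD Y=0$, and
\[
\la Y,\nabla F\ra=\partial_{a_i}h+\partial_{t_i}h+\sigma t_i/s_i\le-1/2 .
\]
This gives $\|\nabla F\|\ge1/(2\sqrt3)>1/4$, a contradiction.
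\end{proof}

\subsection{Two bilevel instances}

Let $\kappa=1/\mu$ be large and $\epsilon$ be small. Put
\[
\varrho=\sqrt\epsilon/\kappa,\qquad\varrho_l=q^l\varrho,\qquad\beta=\epsilon^{3/2}/\kappa^2,\qquad E=\beta^{-1/2}.
\]
Let $T$ be the largest power of two with $\beta T\le1/\max\{600,C_1^2\}$. Set $R=C_1T$ and $N=\lfloor\lambda/C_1\rfloor$, with $\lambda$ specified below. The upper variable $x$ has the shape of $X$. The lower variable $y$ contains a matrix $u$ of the same shape and scalars $z_0,\dots,z_J$. With $\psi_l(u)=(5/4)^l\beta\,\tilde h_l(u/\varrho)$, define
\begin{align*}
f_0&=\sum_l(4/5)^lz_l+\sqrt{1+\sqrt\epsilon\,\|\sC u\|^2},\\
g_0&=\frac\mu2\|u\|^2-\la u,x\ra+\sum_l\Big[\frac\mu2z_l^2+\mu\,\phi(z_l^2/\varrho_l^2)\Big(\frac12\psi_l(u)^2-z_l\psi_l(u)\Big)\Big].
\end{align*}

\textbf{Instance 1.} Take $f=f_0+\sqrt{1+\|\sD u\|^2}$, $g=g_0$, $E'=E$ and $\lambda=\epsilon^{-1/4}$.

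\textbf{Instance 2.} Let $k=\lfloor\sqrt\kappa/8\rfloor$, and let $\mathsf L$ be $\mu I$ plus the Laplacian of the path with $3k$ vertices. Let $b,b'\in\R^{3k}$ be the indicators of the first and last thirds of the path, normalized to unit length. Put
\[
\nu=\mu\,b^\top\mathsf L^{-1}b',\qquad\tau=\frac{b^\top\mathsf L^{-1}b'}{b^\top\mathsf L^{-1}b}.
\]
The constant eigenvector contributes $\kappa/3$ to $b^\top\mathsf L^{-1}b'$, and all other eigenvalues of $\mathsf L$ are at least $(3k)^{-2}$. So $1\ge\nu\ge\frac13-\frac9{64}>\frac16$. By symmetry and Cauchy--Schwarz, $0<\tau\le1$.

Add to $y$ a scalar $z$ and matrices $V^{ij}\in\R^{3k\times M}$ for $i\le T$ and $j<3N$. Let $w$ be the matrix with rows $b^\top V^{ij}$. For a small absolute constant $\omega>0$, take
\begin{align*}
f&=f_0+\frac{\sqrt{1-\omega^2}}{\omega}\,z,\\
g&=g_0+\sum_{i,j}\Big\la V^{ij},\ \frac12\mathsf LV^{ij}-\tau\,b\,x_{ij}^\top+b'x_{i,j+1}^\top\Big\ra+\frac\mu2\Big(z-\omega\sqrt{\mu+\|w\|^2+z^2}\Big)^2,
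\end{align*}
with $E'=(\kappa/\epsilon)^{3/4}$ and $\lambda=\nu(\kappa/\epsilon)^{1/4}$.

\begin{lemma}\label{lem:inst}
In both instances, $g$ is $\mu/2$-strongly convex in $y$, and items (ii)--(iv) of Assumption \ref{ass} hold with $(x_0,y_0)=0$ and with an absolute constant $C_2$ in place of $1$ and $\Delta$. Moreover,
\[
\Phi(x)=\beta F(\kappa x/\varrho),\qquad\nabla\Phi(x)=\epsilon\,\nabla F(\kappa x/\varrho).
\]
\end{lemma}

\begin{proof}
The first three derivatives of $f$ are $O(1)$, because $\|\sC\|\le1$ and $\|\sD\|\le2$.

Put $\varepsilon_l=(\epsilon/\kappa)(25/18)^l$. Lemma \ref{lem:tree}(b) gives $\|D^j\psi_l\|\le C\varepsilon_l\varrho_l^{1-j}$ for $0\le j\le4$. Since $25/18<\sqrt2$,
\[
\sum_l\varepsilon_l\le C(\epsilon/\kappa)\sqrt T\le C\epsilon^{1/4}.
\]
In particular, $|\psi_l|<\varrho_l$ for small $\epsilon$. By the Leibniz rule, the $l$th term of $g_0$ that contains $\phi$ has $j$th derivative at most $C\mu\varepsilon_l\varrho_l^{2-j}$. We have $\mu\varepsilon_0=\varrho^2$ and $25/18<q$. Summing over $l$ therefore gives $O(\mu\epsilon^{1/4})$ for $j=2$, $O(\varrho)$ for $j=3$, and $O(1)$ for $j=4$.

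In Instance 2, let $Z=\sqrt{\mu+\|w\|^2+z^2}$. Then $Z\ge\max\{\sqrt\mu,|z|\}$ and $\|D^jZ\|\le CZ^{1-j}$. The last term of $g$ equals $\frac\mu2z^2+\mu(\frac12\omega^2Z^2-\omega zZ)$. For $j=2,3,4$, its second summand has $j$th derivative at most $C\omega\mu Z^{2-j}\le C\omega\mu^{2-j/2}$.

Thus $g$ is the sum of a quadratic and a perturbation. The quadratic has Hessian $O(1)$ and is $\mu$-strongly convex in $y$. For small $\epsilon$ and $\omega$, the perturbation has Hessian of norm at most $\mu/2$, and its third and fourth derivatives are $O(1)$. The same estimates with $j=1$ give $\|\Gamma(0,0)\|=O(1)$.

Now consider the point
\[
u=\kappa x,\quad z_l=\psi_l(u),\quad V^{ij}=\mathsf L^{-1}(\tau\,b\,x_{ij}^\top-b'x_{i,j+1}^\top),\quad z=\frac{\omega\sqrt{\mu+\|w\|^2}}{\sqrt{1-\omega^2}} .
\]
Near it, the $l$th bracket in $g_0$ equals $\frac\mu2(z_l-\psi_l(u))^2$. These squares and the last term of $g$ vanish at the point, and the remaining terms are stationary in $u$ and $V$. Hence the point is $y^*(x)$. There we have $w=\nu\sD u$. With $X=u/\varrho$, direct substitution gives
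\begin{align*}
\sqrt{1+\sqrt\epsilon\|\sC u\|^2}&=\beta\eta_E(\sC X)&&\text{in both instances},\\
\sqrt{1+\|\sD u\|^2}&=\beta\eta_{E'}(\lambda\sD X)&&\text{in Instance 1},\\
\sqrt{\mu+\|w\|^2}&=\beta\eta_{E'}(\lambda\sD X)&&\text{in Instance 2}.
\end{align*}
So $\Phi(x)=\beta F(X)$. Finally, $\beta\kappa/\varrho=\epsilon$ and $\Phi(0)-\inf\Phi\le600\beta T\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:region}}

\begin{proof}
Dividing $f$ and $g$ by $C_2$ gives Assumption \ref{ass} with $\Delta=1$ and condition number $2C_2\kappa$. It therefore suffices to prove the bounds for finding $\|\nabla\Phi\|\le\epsilon/4$ on rotated copies of the two instances.

\textbf{Step 1: random rotations.} Rotate the space of $x$ and the space of the matrix part $(u,V)$ of $y$ by independent Haar orthogonal maps. The scalar coordinates are not rotated and play no role below. Fix the random seed of the algorithm, and regard its output as a last query. Call the coordinates in which the instance was defined \emph{hidden}.

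We process the vectors in the queries and answers one at a time, and condition on all earlier vectors in both coordinate systems. By induction, each rotation remains Haar distributed between the orthogonal complements of the spans of the earlier vectors. Indeed, a query vector is determined by the past in the coordinates of the algorithm, and an answer is determined by the past in hidden coordinates. In both cases we only learn the image or the preimage of one more known vector.

Consequently, in hidden coordinates, the component of a new query vector orthogonal to the earlier vectors has a uniformly random direction. We can realize this direction by projecting a fresh standard Gaussian matrix. So we may assume that \emph{every query vector is a linear combination of earlier answers and of at most $3Q+1$ independent Gaussian matrices}.

Let $\mathcal R\subseteq\R^M$ be the span of all rows of these Gaussian matrices. Its law is rotation invariant, and its dimension is $O((Q+1)TN\sqrt\kappa)$. Thus $\mathbb E\|\mathrm{proj}_{\mathcal R}e_1\|^2=O((Q+1)TN\sqrt\kappa/M)$. For a polynomially large $M$, Markov's inequality gives, with probability at least $3/4$,
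\begin{equation}\label{eq:event}
\|\mathrm{proj}_{\mathcal R}e_1\|\le1/(8R).
\end{equation}
From now on we assume \eqref{eq:event}, and the argument is deterministic.

\textbf{Step 2: which rows interact.} Order the pairs $(i,j)$ lexicographically. For $N\le j<2N$ and $k\le l\le3k$, let $S(i,j,l)$ consist of
\begin{itemize}
\item the rows $x_{i'j'}$ and $u_{i'j'}$ with $(i',j')\le(i,j)$;
\item all rows of $V^{i'j'}$ with $(i',j')<(i,j)$, and the first $l$ rows of $V^{ij}$.
\end{itemize}
In Instance 1 only the first item applies, and we write $S(i,j)$. For a set $S$ of rows, let $\mathcal V_S$ be the linear space of all $(x,y)$ whose rows outside $S$ lie in $\mathcal R$. It contains all the Gaussian matrices.

Let $(x,y)\in\mathcal V_S$ with $S$ as above, and put $X=u/\varrho$. If $\|X\|>2R$, then every $\psi_{l'}$ vanishes near $u$. Otherwise \eqref{eq:event} gives $|t_{i'}(X)|\le1/4$ for all $i'\ge i$. By Lemma \ref{lem:tree}(c), $\nabla\psi_{l'}(u)$ is then a multiple of $u$ plus a matrix supported on $S$. The operators $\sC^\top\sC$ on $u$ and $bb^\top$ on $V^{i'j'}$ only mix groups of rows that lie entirely inside or entirely outside $S$. So none of these terms leads out of $\mathcal V_S$.

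Write $g(x,y)=g(0,y)-\la y,\sB x\ra$. Only three operators remain that can lead out of $\mathcal V_S$:
\begin{itemize}
\item[(F)] $\sD^\top\sD$ links $u_{ij}$ with $u_{i,j+1}$. It occurs only in $\nabla f$, and only in Instance 1.
\item[(J)] $\sB$ and $\sB^\top$ link $x_{ij}$ with $u_{ij}$, with the first third of $V^{ij}$, and with the last third of $V^{i,j-1}$. They occur only in $\nabla g$ and in Jacobian-vector products.
\item[(H)] $\mathsf L$ links consecutive rows of $V^{ij}$. It occurs only in $\nabla g$ and in Hessian-vector products.
\end{itemize}
Here we used that a Hessian-vector product is a directional derivative of $\nabla_yg(0,\cdot)$. If this map sends $\mathcal V_S$ into a linear space, then so do its derivatives at points and in directions of $\mathcal V_S$.

\textbf{Step 3: counting.} Consider the following increasing families of sets, where $1\le i\le T$ and $N\le j<2N$.
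\begin{center}\small
\begin{tabular}{cllcl}
\toprule
Instance & Sets & Outgoing link & Number & Charged calls\\
\midrule
1 & $S(i,j)$ & (F) & $TN$ & $\nabla f$\\
2 & $S(i,j,3k)$ & (J) & $TN$ & $\nabla g$, $JV$\\
2 & $S(i,j,l)$, $k\le l<2k$ & (H) & $TNk$ & $\nabla g$, $HV$\\
2, one-sided & $S(i,j,3k)\cup\{x_{i,j+1}\}$ & $\sB$ only & $TN$ & $\nabla g$\\
\bottomrule
\end{tabular}
\end{center}
Step 2 applies to the last family as well, since its sets have the same $y$-rows as those of the second. In each family, only the listed link leads from a row in $S$ to a row outside $S$, and every row that it reaches belongs to the next set $S'$ of the family. Hence a charged call with inputs in $\mathcal V_S$ has its answer in $\mathcal V_{S'}$, and every other call has its answer in $\mathcal V_S$. For the last family, note that a one-sided product applies only $\sB^\top$.

Suppose that the number of charged calls is smaller than the number of sets. By induction and Step 1, the output $x$ lies in $\mathcal V_S$ for the last set $S$. This set contains no row $x_{Tj}$ with $j>2N$. So $X=\kappa x/\varrho$ satisfies $|t_T(X)|\le\|X\|/(8R)$, and Lemmas \ref{lem:F} and \ref{lem:inst} give $\|\nabla\Phi(x)\|>\epsilon/4$. The algorithm thus fails with probability at least $3/4$ on average over the rotations, and hence for some fixed rotations.

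We have $T=\Theta(\kappa^2\epsilon^{-3/2})$ and $k=\Theta(\sqrt\kappa)$. Also $N=\Theta(\epsilon^{-1/4})$ in Instance 1 and $N=\Theta(\kappa^{1/4}\epsilon^{-1/4})$ in Instance 2. This gives all four bounds. To give the two instances the same dimensions, add unused coordinates to $x$, and add coordinates to $y$ that enter only $g$, through $\frac12\|\cdot\|^2$. This proves the theorem.

For the corollary, necessity holds because an $\epsilon$-local minimum has $\|\nabla\Phi\|\le\epsilon$. For sufficiency, note that one of $n_g,n_J$ is at least half of their sum, and likewise for $n_g,n_H$. Apply Corollary \ref{cor:counts}, and replace the Jacobian-vector products by gradients if $n_g\ge n_J$ and the Hessian-vector products by gradients if $n_g\ge n_H$.
\end{proof}

\end{document}
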